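\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\proj}{\mathrm{proj}}

\title{On the Price of Monotone Scores in Adaptive Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adaptive test a wrong answer changes the questions that follow, so a candidate who knows less can finish with a higher score.
We call a test \emph{monotone} if this never happens, and we determine the cost of this requirement in the binary response model of Kim, Ahn and Min.
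Their Fisher-tracking algorithm is far from monotone.
In the logistic model, with a separate question for each response history, a candidate with bounded lookahead can raise the limiting estimate by any amount below $\log 3$ just by withholding correct answers.
We measure cost by the deficiency, the number of questions out of $T$ that a test loses relative to the Fisher information bound.
For tests given in $R$ stages with separate question pools, the best deficiency has order $T^{1/R}$ without the requirement.
We prove that with it the order is exactly $T^{1/(2-(2/3)^{R-1})}$.
This is $T^{3/4}$ for two stages, and it exceeds $\sqrt T$ for every fixed $R$.
Fully sequential tests escape this barrier: we construct a monotone one that has the optimal deficiency order $\log T$ and retains the fixed-budget and fixed-confidence rates of Fisher tracking.
\end{abstract}

\section{Introduction}\label{sec:intro}

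A conventional examination has a property so basic that it is seldom stated.
If one candidate can answer every question that another can, the first scores at least as high as the second.
In particular, nobody gains by giving a wrong answer on purpose.

An adaptive test need not have this property, even if its scoring formula increases in every response.
Once two candidates answer a question differently, they receive different questions, and the one who knows less may be luckier with these.
A fixed questionnaire avoids the problem, but it cannot match the difficulty to the candidate.
This raises the question studied here: \emph{can a test track the most informative difficulty without ever rewarding a wrong answer, and how many extra questions does that take?}

We work in the model of Kim, Ahn and Min~\cite{KAM}.
They prove that their algorithm \texttt{FIT-Q}, which asks the Fisher-optimal question for a running method-of-moments estimate, attains the rates given by the maximal Fisher information.
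The difficulties in their model form a continuum, and \texttt{FIT-Q} adjusts the difficulty after every answer.
Two candidates who part ways may therefore never meet a common question again.
This feature makes the question acute, because a test is monotone exactly when every ranking it produces is supported by a common question.

Our contributions are the following.
\begin{enumerate}
\item \emph{The gain from withholding answers under Fisher tracking}:
We compute the largest bias that a candidate can sustain under \texttt{FIT-Q} by withholding answers, when each response history has its own question.
It equals $\log 3$ in the logistic model.
For any smaller error margin, the candidate can make both accuracy guarantees of \texttt{FIT-Q} fail with probability tending to one.

\item \emph{The price of monotonicity in multistage tests}:
Our main result gives matching upper and lower bounds, up to constant factors, for every fixed number of stages.
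The orders of the optimal deficiency are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\hline
Number of stages & $2$ & $3$ & $4$ & fixed $R$ & $T$\\
\hline
All tests & $T^{1/2}$ & $T^{1/3}$ & $T^{1/4}$ & $T^{1/R}$ & $\log T$\\
Monotone tests & $T^{3/4}$ & $T^{9/14}$ & $T^{27/46}$ & $T^{1/(2-(2/3)^{R-1})}$ & $\log T$\\
\hline
\end{tabular}
\end{center}
No fixed number of stages lets a monotone test match an unconstrained test with two.

\item \emph{A monotone substitute for Fisher tracking}:
The last entry of the table is attained by a simple staircase whose query rule needs neither the budget nor the error margin.
It also attains both rates proved in~\cite{KAM}, through a tail bound valid at every budget.
\end{enumerate}

\subsection{Literature review}

\paragraph{Incentives and paradoxes in testing.}
Closest in motivation is the work of Deb and Stewart~\cite{DS}.
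In their model an agent with privately known ability takes hidden actions to maximize the probability of passing an adaptive test, and they identify when the principal should use the most informative task.
Our constraint applies to each realization of what the candidate knows and to all pass marks at once, and we study its cost in long tests.
Hooker, Finkelman and Schwartzman~\cite{HFS} show that a correct answer can lower an ability estimate in multidimensional models with a fixed set of items.
Here the ability is scalar and the effect comes entirely from the choice of questions.
Deliberate errors have also been discussed for tests in which answers can later be revised~\cite{Wainer,WFC}; we allow no revision.
We are not aware of earlier bounds on the statistical cost of monotonicity.

\paragraph{Sequential and multistage design.}
Chang and Ying~\cite{CY} analyze maximum-information item selection, and~\cite{KAM} gives its large deviations rates for small margins.
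Two-stage testing was studied by Lord~\cite{Lord}.
The first row of our table is of a familiar kind: a logarithmic design cost appears in Lai and Robbins~\cite{LR}, and geometric stage lengths with cost $T^{1/R}$ appear in batched bandits~\cite{PRCS}.
We prove that row only as a benchmark.
The notion of deficiency is due to Hodges and Lehmann~\cite{HL}, and we handle it through the identity behind the van Trees inequality~\cite{GL}.

\paragraph{Staircases and isotonic regression.}
Our sequential test combines the up-and-down method~\cite{DM}, averaging of the levels visited~\cite{BHR,PJ}, and restarts from an average with a halved step~\cite{HK}.
Our multistage score borrows the max--min formula of isotonic regression~\cite{Ayer}.
What we add is a way of assembling these devices that is exactly monotone and has optimal deficiency order.

\subsection{Paper organization}
Section~\ref{sec:setup} defines monotone tests and their deficiency.
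Section~\ref{sec:alg} describes our two algorithms, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} discusses their limits.
The appendices contain the full proofs.

\subsection{Notation}
We write $\PP_\theta$ and $\E_\theta$ for probability and expectation at ability $\theta$, and $\|\cdot\|_m$ for the $L^m(\PP_\theta)$ norm.
Projection onto an interval $K$ is $\proj_K$, and $A\triangle A'$ is the symmetric difference of two sets.
Positive constants $c,C$ may change from line to line.
They depend only on the model and, in multistage statements, on $R$; a constant $C_m$ may also depend on $m$.
We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Problem Setup}\label{sec:setup}

A tester asks $T$ questions with difficulties $X_1,\dots,X_T\in\X=[x_L,x_R]$, observes responses $Y_1,\dots,Y_T\in\{0,1\}$, and reports a score $\hat\theta_T$ that estimates the candidate's ability $\theta$.
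The ability lies in a known compact interval $\Theta$ in the interior of $\X$.

\paragraph{Random response model.}
A question of difficulty $x$ is answered correctly with probability $f(\theta-x)$.
It carries Fisher information $h(\theta-x)$, where $h=f'^2/\{f(1-f)\}$.

\begin{assumption}\label{ass}
The function $f:\mathbb R\to(0,1)$ satisfies the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $f\in C^3$, $f'>0$, and $h(z)\to0$ as $|z|\to\infty$;
\item the set $Z_*$ of maximizers of $h$ is finite, and $h''<0$ on $Z_*$.
\end{enumerate}
\end{assumption}

Part (a) is the assumption of~\cite{KAM}.
Part (b) is needed only for the lower bounds on the deficiency, and it holds for the logistic and the bimodal algebraic-4 models used there.
We label difficulties so that $0\in Z_*$, which makes $x=\theta$ a Fisher-optimal query.
Put
\[
p=f(0),\qquad g=f'(0),\qquad v=p(1-p),\qquad I_*=\max h=g^2/v,\qquad \bar g=\sup f'\le \sqrt{I_*}/2 .
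\]

\paragraph{Knowledge states.}
To compare candidates we must name the questions.
The bank holds an unlimited supply of questions of each difficulty, and $x_q$ denotes the difficulty of question $q$.
A \emph{knowledge state} $\omega$ has $\omega_q=1$ if the candidate can answer $q$, and $\omega_q=0$ otherwise.
Under $\PP_\theta$ the $\omega_q$ are independent with means $f(\theta-x_q)$.

A test chooses each question from the transcript $H_t$ of the $t$ earlier questions and responses, and never repeats a question.
The response to $q$ is $\omega_q$, so the pairs $(X_t,Y_t)$ have the same law as in~\cite{KAM}.
A randomized test is a deterministic test selected by an independent seed.

\begin{definition}[Monotone tests]
A test is \emph{monotone} if, for every seed, $\omega\le\omega'$ coordinatewise implies $\hat\theta_T(\omega)\le\hat\theta_T(\omega')$.
\end{definition}

Withholding answers amounts to imitating a smaller state, so it never helps in a monotone test.
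There is also a reading that involves no strategic behavior.
A deterministic test is monotone if and only if, whenever one candidate outscores another, \emph{some question was put to both, answered by the first and missed by the second}.
This condition clearly implies monotonicity.
Conversely, suppose that no such question exists.
Then the smallest state producing the first transcript lies below the largest state producing the second, and monotonicity fails.

\paragraph{Multistage tests.}
An \emph{$R$-stage test} fixes lengths $n_1+\dots+n_R=T$ and disjoint pools of questions $\mathcal Q_1,\dots,\mathcal Q_R$.
In stage $r$ it asks a \emph{module} $A_r\subset\mathcal Q_r$ of $n_r$ questions, chosen from the responses in earlier stages.
We write $t_r=n_1+\dots+n_r$ and $t_0=0$.
For $R=2$, separate pools are no restriction, since we can take $\mathcal Q_1=A_1$.

\paragraph{Deficiency.}
Abilities in the population have a density $\rho\in C^1(\mathbb R)$ that vanishes outside $\Theta$ and satisfies $J=\int\rho'^2/\rho<\infty$.
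The \emph{deficiency} $D_T$ of a test with a real-valued score is defined by
\[
\int\E_\theta\big[(\hat\theta_T-\theta)^2\big]\rho(\theta)\,d\theta=\frac1{TI_*}\Big(1+\frac{D_T}{T}\Big).
\]
If $D_T=o(T)$, the right side is the Cram\'er--Rao bound for $T-(1+o(1))D_T$ questions of ideal difficulty.
Thus $D_T$ counts the questions that the test loses.

\section{Proposed Algorithms}\label{sec:alg}

\subsection{\texttt{SLIDE-Q}: A Multistage Test}

Define
\begin{equation}\label{eq:alpha}
\alpha_r=2-(2/3)^{r-1},\qquad\text{so that}\qquad \alpha_1=1,\quad \alpha_r=\tfrac23(1+\alpha_{r-1}).
\end{equation}
Fix a compact interval $\Theta^+$ in the interior of $\X$ that contains $\Theta$ in its own interior.
After the first stage, each module is a window of equally spaced difficulties that slides with the current estimate.

\begin{algorithm}[ht]
\caption{\texttt{SLIDE-Q}}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$ and $R$. Set $d=T^{1/\alpha_R}$ and $t_r=\lceil d^{\alpha_r}\rceil$.
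\State Ask $t_1$ fixed questions of difficulty $x_L$. Let $\hat\theta_{t_1}\in\Theta^+$ make $f(\hat\theta_{t_1}-x_L)$ closest to the fraction correct.
\For{$r=2,\dots,R$}
\State Set $t=t_{r-1}$, $n=n_r$ and $\eta=\sqrt d/n^{3/2}$. Pool $r$ has one question $i$ of each difficulty $i\eta\in\X$, $i\in\mathbb Z$.
\State Set $l=\lfloor\hat\theta_t/\eta-n/2\rfloor$ and ask questions $l+1,\dots,l+n$.
\State Compute $\hat\theta_{t_r}$ from \eqref{eq:maxmin}.
\EndFor
\State Report $\hat\theta_T$.
\end{algorithmic}
\end{algorithm}

The window width $n\eta$ tends to zero, so all modules exist once $T$ is large.

\paragraph{Prediction rule.}
For $j\le k$, let $m(j,k)$ be the unique zero of the strictly decreasing function
\[
W_{j,k}(u)=\sum_{i=j+1}^k\big(\omega_i-f(u-i\eta)\big)+tg\Big(\frac{(j+k)\eta}2-u\Big).
\]
This is a moment estimate from the subwindow $(j,k]$.
The $t$ earlier responses enter as a pseudo-observation at the center of that subwindow.
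The new estimate is
\begin{equation}\label{eq:maxmin}
\hat\theta_{t_r}=\proj_{\Theta^+}\Big(\max_{l\le k\le l+n}\ \min_{l\le j\le k}\ m(j,k)\Big).
\end{equation}
It uses only questions that were asked.

\subsection{\texttt{STAIR-Q}: A Fully Sequential Test}

The sequential test runs in epochs of doubling length.
Within an epoch it moves a level $S_t$ by a constant step.

\begin{algorithm}[ht]
\caption{\texttt{STAIR-Q}}
\begin{algorithmic}[1]
\State Reserve one question for each pair (round, difficulty). Draw independent uniform seeds $V_0,V_1,\ldots\in[0,1)$.
\State Ask any first question, and let $\hat\theta_1$ be the midpoint of $\X$.
\For{$k=0,1,2,\dots$}
\State Set $n=2^k$, $\eta=1/(gn)$ and $S_{n+1}=\eta\lfloor\hat\theta_n/\eta+V_k\rfloor$.
\For{$t=n+1,\dots,2n$}
\State Ask the round-$t$ question of difficulty $X_t=\proj_\X(S_t)$ and observe $Y_t$.
\State Set $S_t^+=S_t+\eta(Y_t-p)$. If $t<2n$, set $S_{t+1}=S_t^+$.
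\State Set $\tilde\theta_t=\big(nS_t^++\sum_{s=n+1}^tS_s\big)/t$ and $\hat\theta_t=\proj_\X(\tilde\theta_t)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The constant step forces two candidates to meet before they can cross.
The weights in $\tilde\theta_t$ give all responses equal influence to first order.

\begin{proposition}\label{prop:mono}
\texttt{SLIDE-Q} is monotone, and \texttt{STAIR-Q} is monotone at every budget.
\end{proposition}

\begin{proof}
In \texttt{SLIDE-Q}, $\hat\theta_{t_1}$ is nondecreasing in $\omega$.
Each $m(j,k)$ is nondecreasing in $\omega$ and does not depend on $l$.
By induction on the stage, it suffices to show that \eqref{eq:maxmin} does not fall when $l$ becomes $l+1$.
For $k\ge l+1$ the minimum is then taken over a smaller set.
The only term lost from the maximum is $m(l,l)=l\eta$, which is smaller than the new term $m(l+1,l+1)$.

For \texttt{STAIR-Q}, let $\omega\le\omega'$ and suppose that $\hat\theta_n\le\hat\theta_n'$ at the start of an epoch.
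The gap $S_t'-S_t$ starts as a nonnegative multiple of $\eta$ and changes by $\eta(Y_t'-Y_t)$.
When it is zero, both candidates receive the same question, so $Y_t'\ge Y_t$.
Hence the gap never becomes negative, and $\hat\theta_t\le\hat\theta'_t$ throughout the epoch.
\end{proof}

\subsection{Remark: Comparison to \texttt{FIT-Q}}

In our labeling, \texttt{FIT-Q} is defined by
\begin{equation}\label{eq:fitq}
\Gamma_t(u)=\sum_{s\le t}\big(f(u-X_s)-Y_s\big),\qquad \hat\theta_t=\inf\{u:\Gamma_t(u)\ge0\},\qquad X_{t+1}=\proj_\X(\hat\theta_t).
\end{equation}
Away from the ends of $\X$, the responses $(1,0)$ lead to a strictly harder question than $(0,1)$.
So even with only one question per round and difficulty, the continuations $(1,0,0)$ and $(0,1,1)$ share just their first question.
Late in the test all these difficulties are close, and the second continuation gives the higher estimate.
A candidate whose honest responses would be $(1,0,0)$ may therefore gain by withholding the first one.
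Within an epoch of \texttt{STAIR-Q}, by contrast, $(1,0)$ and $(0,1)$ lead to the same question.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Manipulability of \texttt{FIT-Q}}\label{sec:fitq}

The small gains just described can accumulate to a constant.
Let $\mathsf H$ be the binary entropy in nats, and put
\[
\psi(y)=e^{-\mathsf H(y)/y}=y(1-y)^{(1-y)/y}.
\]
This function is continuous and strictly increasing on $(0,1]$, and $\psi(y)<y$ for $y<1$.

\begin{theorem}[Gain from withholding answers]\label{thm:fitq}
Run \texttt{FIT-Q} with a separate question for each response history.
Suppose that $\Delta_*>0$ solves $f(-\Delta_*)=\psi(p)$ and that $\theta+\Delta_*<x_R$.
\begin{enumerate}[label=(\alph*)]
\item For each $u\in[\theta,\theta+\Delta_*)$, $\PP_\theta$-almost surely there is a state $\omega'\le\omega$ with $\hat\theta_t(\omega')\to u$.
The candidate can produce its responses by looking a bounded number of rounds ahead.
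\item Almost surely, every $\omega'\le\omega$ has $\liminf_t\hat\theta_t(\omega')\le\theta+\Delta_*$.
\end{enumerate}
For each margin $\epsilon<\Delta_*$, the candidate can make the failure probability of \texttt{FIT-Q} tend to one, both as the budget $T\to\infty$ and, under the stopping rule of~\cite{KAM}, as the confidence parameter $\delta\to0$.
\end{theorem}

In the logistic model $p=1/2$ and $\psi(p)=1/4$, so $\Delta_*=\log3$.
The candidate can thus nearly triple the estimated odds of success on every question.

\begin{proof}[Proof sketch]
The response strings available to the candidate form a branching random walk.
Holding the estimate at $u$ requires a fraction $p$ of correct answers.
The expected number of available strings of length $t$ with this fraction is about $\exp\{t\mathsf H(p)+tp\log f(\theta-u)\}$, which grows exponentially when $u<\theta+\Delta_*$ and decays when $u>\theta+\Delta_*$.
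\end{proof}

\subsection{Optimality of \texttt{SLIDE-Q} in the Multistage Setting}\label{sec:multi}

We first record what can be achieved without monotonicity.

\begin{proposition}[Unconstrained benchmark]\label{prop:bench}
For fixed $R$ and large $T$, the infimum of $D_T$ over $R$-stage tests has order $T^{1/R}$.
Moreover, for large $T$ every test has $D_T\ge c\log T$.
\end{proposition}

\begin{theorem}[Performance limit for monotone multistage tests]\label{thm:lower}
Fix $R\ge1$. For all large $T$, every monotone $R$-stage test satisfies
\[
D_T\ge c\,T^{1/\alpha_R},\qquad \alpha_R=2-(2/3)^{R-1}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
If the deficiency is $d$, then $TI_*(\hat\theta_T-\theta)$ is within $O(\sqrt d)$ of the derivative of the log-likelihood.
Couple two candidates whose abilities differ by $\Delta=\sqrt d/t_{r-1}$ so that their states are ordered.
The first $r-1$ stages separate their rescaled scores by $O(\sqrt d)$.
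If their next modules differ in $N$ questions, noise of size $\sqrt N$ is added to this gap.
The gap cannot change sign, so $N=O(d)$.
On the other hand, modules must concentrate near the optimal difficulty, so abilities that differ by a large multiple of $\sqrt{d/n_r}$ receive mostly different modules.
Joining such abilities by steps of size $\Delta$ gives $n_r^{3/2}=O(d\,t_{r-1})$, which is the recursion \eqref{eq:alpha}.
\end{proof}

The theorem assumes no particular form of routing or scoring.
The next result shows that it is tight.

\begin{theorem}[Performance of \texttt{SLIDE-Q}]\label{thm:upper}
Fix $R\ge1$. For all large $T$, \texttt{SLIDE-Q} satisfies $D_T\le C\,T^{1/\alpha_R}$.
\end{theorem}

\begin{proof}[Proof sketch]
A window of width $w$ loses $O(nw^2)$ questions' worth of information.
The max--min in \eqref{eq:maxmin} changes the moment equation by the maximum of a random walk with negative drift of order $tw/n$, which costs $O((n/(tw))^2)$ questions.
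Our choices make both terms $O(d)$.
\end{proof}

\subsection{Optimality of \texttt{STAIR-Q} in the Sequential Setting}\label{sec:seq}

The exponents $1/\alpha_R$ decrease to $1/2$, but a fully sequential test does much better than $\sqrt T$.
This is consistent with Theorem~\ref{thm:lower}, whose constant depends on $R$.

\begin{theorem}[Performance of \texttt{STAIR-Q}]\label{thm:stair}
\texttt{STAIR-Q} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are deterministic offsets $b_T=O(T^{-1}\log T)$, equal to zero if $f''(0)=0$, such that the monotone score $\hat\theta_T-b_T$ has $D_T\le C\log T$ for $T\ge2$.
\item There are $C_0,\epsilon_0>0$ such that for all $\theta\in\Theta$, $\epsilon\in(0,\epsilon_0)$ and $T\ge1$,
\[
\PP_\theta\big(|\hat\theta_T-\theta|>\epsilon\big)\le3e^{-T\kappa(\epsilon)},\qquad
\kappa(\epsilon)=\frac{I_*\epsilon^2}2\Big(1-C_0\,\epsilon\log\frac1\epsilon\Big)>0.
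\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Summing the staircase updates shows that $Tg(\hat\theta_T-\theta)$ is the sum of the centered responses, plus one rounding error per epoch, plus a quadratic term and a smaller remainder.
The rounding errors and the quadratic term have variance $O(\log T)$.
\end{proof}

By Proposition~\ref{prop:bench}, the order in (a) is optimal among all tests.
Part (b) gives the fixed-budget exponent $I_*\epsilon^2/2+o(\epsilon^2)$.
It also shows that stopping at the deterministic time $\tau=\lceil\log(3/\delta)/\kappa(\epsilon)\rceil$ keeps the failure probability at most $\delta$ on $\Theta$.
These are the two rates obtained for \texttt{FIT-Q} in~\cite[Theorems 2 and 5]{KAM}.
By monotonicity, the bound on $\PP_\theta(\hat\theta_T>\theta+\epsilon)$ also holds against every way of withholding answers, even for a candidate who knows the bank and the seeds.

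\section{Conclusion}\label{sec:conclusion}

A fully sequential test can be made monotone while keeping the first-order rates of Fisher tracking and the optimal order of the deficiency.
With any fixed number $R\ge2$ of stages, monotonicity multiplies the deficiency by a power of $T$, which we have determined.

The results have three limits.
First, for $R\ge3$ the lower bound uses separate pools and fixed stage lengths, and we make no claim about tests in which a question may appear in different stages for different candidates.
Second, we identify orders and not constants, so we do not know whether monotonicity raises the coefficient of $\log T$.
Third, Theorem~\ref{thm:fitq} concerns a candidate who can foresee a few questions, in a bank with a separate question for each history.
It does not measure the gain in a small bank or without lookahead.

\newpage
\appendix
\section*{Appendix}

\section{Preliminary Analysis}

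Write $\zeta_t=Y_t-f(\theta-X_t)$, and let $v_t$ be its conditional variance given the past.
Hoeffding's lemma and Ville's inequality give, for either sign and all $\lambda,x>0$,
\begin{equation}\label{eq:ville}
\PP_\theta\Big(\exists t:\ \sum_{s\le t}(\pm\zeta_s-\lambda/8)\ge x\Big)\le e^{-\lambda x}.
\end{equation}
The same holds from any deterministic starting round.
Consequently, the largest absolute partial sum over $n$ rounds has $L^m$ norm at most $C\sqrt{mn}$ for all $m\ge1$.
We also use Freedman's inequality~\cite{Freedman} in the form
\begin{equation}\label{eq:freedman}
\PP_\theta\Big(\Big|\sum_{t\le T}\zeta_t\Big|\ge x,\ \sum_{t\le T}v_t\le\sigma^2\Big)\le2\exp\Big(-\frac{x^2}{2(\sigma^2+x)}\Big).
\end{equation}

Let $\ell_\theta(H)$ be the likelihood of a transcript $H$, and put $a=f'/\{f(1-f)\}$, so that $I_*=g\,a(0)$.
Define
\[
M(\theta;H_t)=\partial_\theta\log\ell_\theta(H_t)=\sum_{s\le t}a(\theta-X_s)\zeta_s,\qquad
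\mathcal E_\theta=TI_*(\hat\theta_T-\theta)-M(\theta;H_T).
\]
The \emph{scoring loss} and the \emph{design loss} are
\[
U(\theta)=\E_\theta[\mathcal E_\theta^2],\qquad L(\theta)=\sum_{t\le T}\E_\theta\big[I_*-h(\theta-X_t)\big].
\]
Let $\bar U$ and $\bar L$ be their averages under $\rho$, and let $L_r(\theta)$ be the part of $L(\theta)$ incurred in stage $r$.

\begin{lemma}\label{lem:decomp}
Every test satisfies $\frac12\bar U+\bar L-2J\le I_*D_T\le2\bar U+\bar L+J$.
\end{lemma}

\begin{proof}
All three quantities are averages over the seed, so we may assume that the test is deterministic.
Draw $\theta$ from $\rho$ and put $G=M(\theta;H_T)+\rho'(\theta)/\rho(\theta)$.
Integration by parts gives
\[
\E[(\hat\theta_T-\theta)G]=\sum_H\int(\hat\theta_T(H)-\theta)\,\partial_\theta\big(\rho(\theta)\ell_\theta(H)\big)\,d\theta=1.
\]
Since $M$ is a centered martingale under each $\PP_\theta$, we have $\E G^2=TI_*-\bar L+J$.
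Therefore
\[
\E\big(\mathcal E_\theta-\rho'/\rho\big)^2=\E\big(TI_*(\hat\theta_T-\theta)-G\big)^2=I_*D_T-\bar L+J.
\]
The left side lies between $\bar U/2-J$ and $2\bar U+2J$.
\end{proof}

Choose $b_0\in(0,1]$ and an interval $\Theta_0=[\theta_0,\theta_0+2b_0]$ such that $\rho\ge c$ on $\Theta_0$ and distinct points of $Z_*$ are at least $2b_0$ apart.
Put $\Theta_1=[\theta_0,\theta_0+b_0]$.

\begin{lemma}\label{lem:overlap}
Let $\theta\in\Theta_1$ and $0<b\le b_0$.
Let $A_r$ and $A_r'$ be the stage-$r$ modules under any coupling of $\PP_\theta$ and $\PP_{\theta+b}$.
Then
\[
\E|A_r\cap A_r'|\le Cb^{-2}\big(L_r(\theta)+L_r(\theta+b)\big),
\]
where $C$ does not depend on $R$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass} gives $I_*-h(z)\ge c\min\{1,\mathrm{dist}(z,Z_*)^2\}$.
For every $x$, one of $\theta-x$ and $\theta+b-x$ is at distance at least $b/2$ from $Z_*$.
Each common question therefore contributes at least $cb^2$ to the sum of the two design losses.
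\end{proof}

\section{Proof of Theorem~\ref{thm:fitq} (Manipulability)}

Identify each question with the response history that leads to it.
Call a response string \emph{available} if it has a one only at questions with $\omega_q=1$.
These are exactly the strings produced by states $\omega'\le\omega$.

\paragraph{Step 1. The difficulty moves slowly.}
On $\X$, the function $\Gamma_t$ in \eqref{eq:fitq} has slope between $ct$ and $\bar gt$, and $|\Gamma_{t+1}-\Gamma_t|\le1$.
Moreover,
\begin{equation}\label{eq:signs}
X_{t+1}<x_R\ \Rightarrow\ \Gamma_t(X_{t+1})\ge0,\qquad X_{t+1}>x_L\ \Rightarrow\ \Gamma_t(X_{t+1})\le0.
\end{equation}
If $X_{t+2}>X_{t+1}$, it follows that $0\le\Gamma_t(X_{t+1})\le\Gamma_t(X_{t+2})\le1$.
The opposite case is symmetric.
Hence $|X_{t+2}-X_{t+1}|\le C/t$ along every string.

\paragraph{Step 2. The value of looking ahead.}
Fix $u\in[\theta,\theta+\Delta_*)$.
Choose $y>p$ and $\mu$ with $\psi(y)<\mu<f(\theta-u)$.
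Suppose for the moment that each question is known independently with probability $\mu$, and let $K_m$ be the largest number of ones in an available string of length $m$.
Then $K_m$ is the rightmost position in a branching random walk.
Each particle has one child with displacement $0$ and, with probability $\mu$, another with displacement $1$.

We use the Hammersley--Kingman--Biggins theorem~\cite{Biggins}.
For a supercritical branching random walk with bounded offspring numbers and displacements, it states that the rightmost position in generation $m$, divided by $m$, converges almost surely on survival to $\inf_{\lambda>0}\lambda^{-1}\log\phi(\lambda)$.
Here $\phi(\lambda)$ is the expected sum of $e^{\lambda x}$ over the displacements $x$ of the children of one particle.
In our case survival is certain, and concavity of the logarithm gives
\[
\log\phi(\lambda)=\log(1+\mu e^\lambda)\ge\mathsf H(y)+y\log\mu+y\lambda\ge y\lambda .
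\]
So the limit is at least $y$.
By bounded convergence, there are $m$ and $\gamma\in(0,p/2)$ with $\E K_m\ge(p+3\gamma)m$.

\paragraph{Step 3. Proof of (a).}
Divide time into blocks $(k^2,(k+1)^2]$, and put $x_k=X_{k^2+1}$.
If $x_k>u$, the candidate answers the whole block incorrectly.
If $x_k\le u$, the candidate cuts the block into segments of length $m$ and follows, in each segment, an available string with the most ones.
Leftover rounds are answered incorrectly.

By Step 1, every question reachable within block $k$ has difficulty $x_k+O(1/k)$.
If $x_k\le u$ and $k$ is large, each such question is known with probability at least $\mu$.
Different segments inspect disjoint sets of questions, so their numbers of ones stochastically dominate independent copies of $K_m$.
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely all but finitely many blocks with $x_k\le u$ have a fraction of at least $p+2\gamma$ ones.
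Since $f(x_k-X_s)=p+O(1/k)$ in block $k$, for all large $k$ we obtain
\[
\Gamma_{(k+1)^2}(x_k)-\Gamma_{k^2}(x_k)\ \begin{cases}\le-\gamma k&\text{if }x_k\le u,\\ \ge\gamma k&\text{if }x_k>u.\end{cases}
\]
By \eqref{eq:signs}, $x_k$ cannot stay at an endpoint of $\X$ forever, and it leaves by a step of size $O(1/k)$.
When $x_k$ is interior, $\Gamma_{k^2}(x_k)=0$.
The next step then has length between $c/k$ and $C/k$, and it is upward if $x_k\le u$ and downward otherwise.
In particular $x_{k+1}$ is interior again.
Since $\sum1/k=\infty$, we get $x_k\to u$.
Hence $X_t\to u$, and $\hat\theta_t\to u$ because $u$ is interior.

\paragraph{Step 4. Proof of (b).}
Fix a rational $u\in(\theta+\Delta_*,x_R)$ and an integer $t_0$.
Put $\mu=f(\theta-u)$, and choose $y<p$ with $\mu<\psi(y)$.
Consider strings whose difficulties after round $t_0$ are all at least $u$.
Such a string with $j$ ones is available with probability at most $\mu^{j-t_0}$.
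For $j\ge yt$ we have $\binom tj\le\psi(j/t)^{-j}\le\psi(y)^{-j}$.
So the probability that some such string of length $t$ with at least $yt$ ones is available is at most
\[
\mu^{-t_0}\sum_{j\ge yt}\big(\mu/\psi(y)\big)^j .
\]
This is summable in $t$.
Almost surely, for every $(u,t_0)$, the event therefore occurs for only finitely many $t$.

Now suppose that an available infinite string has $\liminf\hat\theta_t>u$.
Its difficulties are at least $u$ after some round $t_0$.
Along times at which $X_{t+1}\to\limsup_sX_s$, \eqref{eq:signs} gives
$\sum_{s\le t}Y_s\ge\sum_{s\le t}f(X_{t+1}-X_s)\ge(p-o(1))t$.
This contradicts the previous paragraph.

\paragraph{Step 5. Failure of the two guarantees.}
Use (a) with $u\in(\theta+\epsilon,\theta+\Delta_*)$.
The fixed-budget claim follows at once.
The stopping rule of~\cite{KAM} is $\tau=\inf\{t:Z_t^\epsilon\ge\log(2/\delta)\}$.
Its statistic has the form $Z_t^\epsilon=\min_\pm\sum_{s\le t}G_\pm(\hat\theta_t-X_s)$, where $G_+$ and $G_-$ are bounded, continuous and positive at $0$~\cite[Proposition 1]{KAM}.
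Since $\hat\theta_t\to u$ and $X_t\to u$, the ratio $Z_t^\epsilon/t$ has a positive limit.
Also $Z_t^\epsilon=O(t)$.
Hence $\tau$ is finite, $\tau\to\infty$ as $\delta\to0$, and $\hat\theta_\tau\to u$ almost surely. \qed

\section{Proofs of Results in Section~\ref{sec:multi} (Multistage Setting)}

The deficiency of a randomized test is an average over seeds, so it suffices to prove the lower bounds for deterministic tests.

\subsection{Proof of Theorem~\ref{thm:lower}}

Monotonicity enters only through the following lemma.
For a partial transcript $H$, write $U(\vartheta\mid H)=\E_\vartheta[\mathcal E_\vartheta^2\mid H]$.

\begin{lemma}\label{lem:compare}
Consider a monotone $R$-stage test and $k<R$.
Let $H,H'$ be the transcripts of the first $k$ stages under states $\omega\le\omega'$, and let $A,A'$ be the modules that follow them.
Then, for every $\vartheta\in\Theta$,
\[
|A\triangle A'|\le C\Big\{\big(M(\vartheta;H')-M(\vartheta;H)\big)^2+U(\vartheta\mid H)+U(\vartheta\mid H')\Big\}.
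\]
\end{lemma}

\begin{proof}
On the pools $\mathcal Q_{k+1},\dots,\mathcal Q_R$, replace both states by one common draw $\tilde\omega$ from $\PP_\vartheta$.
The states remain ordered, and the completed transcripts have laws $\PP_\vartheta(\cdot\mid H)$ and $\PP_\vartheta(\cdot\mid H')$.
By monotonicity,
\[
0\le TI_*(\hat\theta_T'-\hat\theta_T)=M(\vartheta;H_T')-M(\vartheta;H_T)+\mathcal E_\vartheta'-\mathcal E_\vartheta .
\]
Take the conditional expectation given the $\sigma$-field $\mathcal G$ generated by $\tilde\omega$ on $\mathcal Q_{k+1}$.
The later stages contribute zero to both $M$ terms.
With $B=M(\vartheta;H')-M(\vartheta;H)$, we obtain
\[
0\le B+Z+\E[\mathcal E_\vartheta'-\mathcal E_\vartheta\mid\mathcal G],\qquad
Z=\sum_q\big(\mathbf 1_{A'}(q)-\mathbf 1_A(q)\big)\,a(\vartheta-x_q)\big(\tilde\omega_q-f(\vartheta-x_q)\big).
\]
By Jensen's inequality, the negative part of $Z$ satisfies $\E Z_-^2\le3\{B^2+U(\vartheta\mid H)+U(\vartheta\mid H')\}$.

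Suppose that $N=|A\triangle A'|\ge1$.
Then $Z$ is a sum of $N$ independent, centered, uniformly bounded variables whose variances are bounded below.
So $\E Z^2\ge cN$ and $\E Z^4\le CN^2$.
H\"older's inequality gives $\E Z_-=\frac12\E|Z|\ge\frac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\sqrt N$, and hence $\E Z_-^2\ge cN$.
\end{proof}

Put $d=\max\{d_0,\bar U+\bar L\}$, where $d_0$ is a large constant.
None of the constants below depends on $d_0$.
We prove by induction on $r$ that
\begin{equation}\label{eq:claim}
t_r\le Cd^{\alpha_r}.
\end{equation}
At $r=R$ this gives $\bar U+\bar L\ge cT^{1/\alpha_R}$ for large $T$, and Lemma~\ref{lem:decomp} then proves the theorem.

The first module is fixed.
Lemma~\ref{lem:overlap} with $b=b_0$, integrated over $\Theta_1$, therefore gives $n_1\le Cd$.
Now let $r\ge2$ and assume \eqref{eq:claim} for $r-1$.

\paragraph{Step 1. Coupling two nearby abilities.}
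Let $(V_q)$ be independent uniform variables, and put $\omega^\theta_q=\mathbf 1\{V_q\le f(\theta-x_q)\}$.
Then $\omega^\theta$ has law $\PP_\theta$ and is nondecreasing in $\theta$.
Set
\[
\Delta=d^{1/2-\alpha_{r-1}},\qquad\text{so that}\qquad \Delta\le d^{-1/2},\quad t_{r-1}\Delta\le C\sqrt d,\quad t_{r-1}\Delta^2\le Cd^{1-\alpha_{r-1}}.
\]
Fix $\theta$ and $\theta'=\theta+\Delta$ in $\Theta_0$.
Let $H^k$ and $A_k$ be the transcript of the first $k$ stages and the $k$th module under $\omega^\theta$.
Let $H'^k$ and $A_k'$ be the same objects under $\omega^{\theta'}$.

\paragraph{Step 2. One of the two abilities explains both transcripts.}
Put $\Lambda(H)=\ell_{\theta'}(H)/\ell_\theta(H)$ and
\[
\mathcal B_k=\{\Lambda(H'^k)>\lambda\ \text{ and }\ \Lambda(H^k)<1/\lambda\}.
\]
We claim that, for a sufficiently large constant $\lambda$,
\begin{equation}\label{eq:bad}
\PP(\mathcal B_k)\le e^{-cd^{1/3}}\qquad(1\le k<r).
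\end{equation}

If $r\ge3$, then $t_{r-1}\Delta^2\le Cd^{-1/3}$.
The variable $\log\Lambda(H'^k)$ is a sum of at most $t_{r-1}$ terms bounded by $C\Delta$.
Their conditional means are Kullback--Leibler divergences of size at most $C\Delta^2$.
Azuma's inequality gives \eqref{eq:bad}.

If $r=2$, then $k=1$, $\Delta=d^{-1/2}$, and both transcripts contain the same questions.
The number $N$ of differing responses is a sum of independent indicators with mean at most $C\sqrt d$.
Since $\log\Lambda(H'^1)-\log\Lambda(H^1)\le C\Delta N$, the event $\mathcal B_1$ forces $N\ge c\sqrt d\log\lambda$.
For large $\lambda$, the Chernoff bound gives \eqref{eq:bad}.

\paragraph{Step 3. Nearby abilities receive nearly the same module.}
Define
\[
N_k=\E|A_k\triangle A_k'|,\qquad B_k=\max_{\vartheta\in\{\theta,\theta'\}}\E\big(M(\vartheta;H'^k)-M(\vartheta;H^k)\big)^2,
\]
so that $N_1=B_0=0$.
Stage $k$ contributes the following amount to $M(\theta;H'^k)-M(\theta;H^k)$:
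\[
\sum_q\big(\mathbf 1_{A_k'}(q)-\mathbf 1_{A_k}(q)\big)a(\theta-x_q)\big(\omega_q^\theta-f(\theta-x_q)\big)+\sum_{q\in A_k'}a(\theta-x_q)\big(\omega_q^{\theta'}-\omega_q^\theta\big).
\]
Both modules are determined by the earlier pools, and so they are independent of $(V_q)_{q\in\mathcal Q_k}$.
The first sum thus has second moment at most $CN_k$.
The second has second moment at most $C\{n_k\Delta+(n_k\Delta)^2\}$, which is at most $Cd$ for $k<r$.
Exchanging the two candidates gives the same bounds at $\theta'$.
Hence
\begin{equation}\label{eq:recB}
B_k\le C(B_{k-1}+N_k+d)\qquad(1\le k<r).
\end{equation}

Next, apply Lemma~\ref{lem:compare} with $\vartheta=\theta$ on $\{\Lambda(H'^k)\le\lambda\}$, and with $\vartheta=\theta'$ on $\{\Lambda(H^k)\ge1/\lambda\}$.
These two events cover the complement of $\mathcal B_k$.
We have $\E\,U(\theta\mid H^k)=U(\theta)$ and $\E\,U(\theta'\mid H'^k)=U(\theta')$.
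A change of measure gives
\[
\E\big[U(\theta\mid H'^k);\,\Lambda(H'^k)\le\lambda\big]\le\lambda U(\theta),\qquad
\E\big[U(\theta'\mid H^k);\,\Lambda(H^k)\ge1/\lambda\big]\le\lambda U(\theta').
\]
Therefore
\begin{equation}\label{eq:recN}
N_{k+1}\le C\big(B_k+U(\theta)+U(\theta')\big)+2n_{k+1}e^{-cd^{1/3}}\qquad(1\le k<r).
\end{equation}
For $k+1<r$ the last term is bounded, because $n_{k+1}\le Cd^2$.
Iterating \eqref{eq:recB} and \eqref{eq:recN} at most $R$ times yields
\begin{equation}\label{eq:link}
\E\big|A_r(\omega^\theta)\triangle A_r(\omega^{\theta+\Delta})\big|\le C\big(d+U(\theta)+U(\theta+\Delta)\big)+2n_re^{-cd^{1/3}}.
\end{equation}

\paragraph{Step 4. Chaining over abilities.}
Let $m=\lceil\Delta^{-2/3}\rceil$ and $b=m\Delta$.
Then $m\le2d$ and $\Delta^{1/3}\le b\le2\Delta^{1/3}$, so $b\le b_0$ if $d_0$ is large.
For $\theta\in\Theta_1$,
\[
2n_r=\big|A_r(\omega^\theta)\triangle A_r(\omega^{\theta+b})\big|+2\big|A_r(\omega^\theta)\cap A_r(\omega^{\theta+b})\big|.
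\]
Take expectations.
Bound the first term by the triangle inequality and $m$ applications of \eqref{eq:link}, and the second by Lemma~\ref{lem:overlap}.
Now integrate over $\theta\in\Theta_1$ and use $\int_{\Theta_0}(U+L)\le Cd$.
This gives
\[
n_r\le C\big(md+mn_re^{-cd^{1/3}}+d/b^2\big).
\]
For large $d_0$ the middle term contributes at most $n_r/2$.
Hence $n_r\le Cd\Delta^{-2/3}=Cd^{\frac23(1+\alpha_{r-1})}=Cd^{\alpha_r}$, which proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We show by induction on $r$ that, uniformly in $\theta\in\Theta$ and for every $m\ge1$,
\begin{equation}\label{eq:induct}
\|\hat\theta_{t_r}-\theta\|_m\le C_mt_r^{-1/2},\qquad
\big\|t_rI_*(\hat\theta_{t_r}-\theta)-M(\theta;H_{t_r})\big\|_2\le C\sqrt d,\qquad L_r(\theta)\le Cd.
\end{equation}
Lemma~\ref{lem:decomp} then gives $D_T\le Cd$.

For $r=1$ we have $|\hat\theta_{t_1}-\theta|\le C|\sum_{s\le t_1}\zeta_s|/t_1$ and $t_1\asymp d$, which imply all three bounds.
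Let $r\ge2$, and take $t,n,\eta,l$ from the algorithm.
Index the responses of this stage by their questions, so that $\zeta_i=\omega_i-f(\theta-i\eta)$.
Given the earlier stages, these variables are independent and centered.
Put $w=n\eta$ and $\beta=tg\eta/2$.
By \eqref{eq:alpha},
\begin{equation}\label{eq:scales}
n\asymp t_r\ge d^{4/3},\qquad nw^2=d,\qquad n/t\le Cd,\qquad \beta\asymp d^{-1/2}.
\end{equation}

\paragraph{Step 1. The effect of the max--min.}
Let $\Psi(u)=\max_{l\le k\le l+n}\min_{l\le j\le k}W_{j,k}(u)$.
This function is continuous and strictly decreasing, and its zero $\tilde\theta$ is the max--min in \eqref{eq:maxmin}.
Write $W=W_{l,l+n}$.
Then $\min_jW_{j,l+n}\le\Psi\le\max_kW_{l,k}$, and
\[
W_{l,k}(u)-W(u)=-\sum_{i=k+1}^{l+n}\big(\omega_i-f(u-i\eta)+\beta\big),\qquad
W(u)-W_{j,l+n}(u)=\sum_{i=l+1}^{j}\big(\omega_i-f(u-i\eta)-\beta\big).
\]
Put $\gamma=\beta/(2\bar g)$.
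If $|u-\theta|\le\gamma$, replacing $u$ by $\theta$ changes each summand by at most $\beta/2$.
Hence
\begin{equation}\label{eq:iron}
\sup_{|u-\theta|\le\gamma}|\Psi(u)-W(u)|\le F\coloneqq\max\Big\{\max_k\sum_{i=k+1}^{l+n}\Big(-\zeta_i-\frac\beta2\Big),\ \max_j\sum_{i=l+1}^j\Big(\zeta_i-\frac\beta2\Big)\Big\}.
\end{equation}
Apply \eqref{eq:ville} with $\lambda=4\beta$, reading the module from either end.
This gives $\PP_\theta(F\ge x)\le2e^{-4\beta x}$, so $\|F\|_m\le C_m\sqrt d$.

\paragraph{Step 2. Moments of the estimate.}
Since $\eta(l+n/2)$ is within $\eta$ of $\hat\theta_t$,
\begin{equation}\label{eq:Wtheta}
W(\theta)=\sum_{i=l+1}^{l+n}\zeta_i+tg(\hat\theta_t-\theta)+O(\beta).
\end{equation}
So $\|W(\theta)\|_m\le C_m\sqrt{t_r}$ by the induction hypothesis.
Also $-W'\ge c_0t_r$ on $\X$ for a constant $c_0>0$.

Consider the event $\mathcal A=\{|W(\theta)|+F<c_0t_r\gamma\}$.
On it, \eqref{eq:iron} gives $\Psi(\theta-\gamma)>0>\Psi(\theta+\gamma)$.
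For large $T$ the projection in \eqref{eq:maxmin} is then inactive, and
\[
|W(\hat\theta_{t_r})|\le F,\qquad|\hat\theta_{t_r}-\theta|\le\frac{|W(\theta)|+F}{c_0t_r}.
\]
By Markov's inequality and \eqref{eq:scales}, $\PP_\theta(\mathcal A^c)\le C_m(\gamma\sqrt{t_r})^{-m}\le C_md^{-m/6}$ for every $m$.
All variables considered here are $O(T)$, so $\mathcal A^c$ is negligible in every moment bound.
This proves the first part of \eqref{eq:induct}.

\paragraph{Step 3. The two losses.}
Let $\sigma$ be the largest distance between $\theta$ and a difficulty in the module.
Then $\sigma\le|\hat\theta_t-\theta|+w$, so $\|\sigma\|_4^2\le Cd/n$ by \eqref{eq:scales}.
Since $h\in C^2$ and $h'(0)=0$, we get $L_r(\theta)\le Cn\E_\theta\sigma^2\le Cd$.

On $\mathcal A$, the mean value theorem gives
\[
\big|W(\theta)-t_rg(\hat\theta_{t_r}-\theta)\big|\le F+Cn|\hat\theta_{t_r}-\theta|\big(\sigma+|\hat\theta_{t_r}-\theta|\big).
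\]
By the Cauchy--Schwarz inequality, the right side has $L^2$ norm at most $C\sqrt d$.
With \eqref{eq:Wtheta}, this yields
\[
\Big\|t_rg(\hat\theta_{t_r}-\theta)-tg(\hat\theta_t-\theta)-\sum_i\zeta_i\Big\|_2\le C\sqrt d.
\]
Finally, $\|\sum_i\{a(\theta-i\eta)-a(0)\}\zeta_i\|_2^2\le Cn\E_\theta\sigma^2\le Cd$.
Multiplying the last display by $a(0)$ and using the induction hypothesis proves the second part of \eqref{eq:induct}. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

\paragraph{Upper bound.}
Take $d=T^{1/R}$ and $t_r=\lceil d^r\rceil$, and use the same kind of first stage.
In stage $r\ge2$, with $t=t_{r-1}$, ask all questions at difficulty $\hat\theta_t$.
Let $\hat\theta_{t_r}$ be the projection onto $\Theta^+$ of the zero of
\[
W(u)=\sum_i\big(Y_i-f(u-\hat\theta_t)\big)+tg(\hat\theta_t-u).
\]
We still have $n/t\le Cd$.
Steps 2 and 3 above therefore apply with $\Psi=W$, with $F=w=\beta=0$, and with $\gamma$ a small constant.
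They give $D_T\le Cd$.

\paragraph{Lower bounds.}
The divergence between the laws of $H_{t_{r-1}}$ at $\theta$ and $\theta+b$ is at most $Ct_{r-1}b^2$.
Take $b=c'(1+t_{r-1})^{-1/2}$ with $c'$ small.
By Pinsker's inequality the two transcripts, and hence the next modules, can be coupled to agree with probability at least $1/2$.
Lemma~\ref{lem:overlap} gives $L_r(\theta)+L_r(\theta+b)\ge cn_r/(1+t_{r-1})$.
Integrating over $\Theta_1$ and summing over $r$, we get
\[
\bar L\ge c\sum_{r=1}^R\Big(\frac{1+t_r}{1+t_{r-1}}-1\Big)\ge cR\big((1+T)^{1/R}-1\big)\ge c\log(1+T).
\]
Here $c$ does not depend on $R$.
The argument does not use separate pools, so with $R=T$ it covers every test.
Lemma~\ref{lem:decomp} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:stair} (Sequential Setting)}

All bounds below are uniform in $\theta\in\Theta$.
Epoch $k$ consists of rounds $n+1,\dots,2n$, where $n=2^k$ and $\eta=1/(gn)$.
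Put $u_t=S_t-\theta$ and $u_t^+=S_t^+-\theta$, and define
\[
\varepsilon_k=|\hat\theta_n-\theta|,\qquad u_k^*=\max_{n<t\le2n}\max\{|u_t|,|u_t^+|\},\qquad
\nu_k=\frac1{\sqrt n}+\frac1n\max_{n<t\le2n}\Big|\sum_{s=n+1}^t\zeta_s\Big|.
\]
The level never moves more than $2/g$ away from $\X$, so all three variables are bounded by a constant.
By \eqref{eq:ville}, $\|\nu_k\|_m\le C\sqrt m\,2^{-k/2}$.

\paragraph{Step 1. An identity for the estimate.}
Put $r_t=f(\theta-X_t)-p+gu_t$.
Then
\begin{equation}\label{eq:taylor}
\big|r_t-\tfrac12f''(0)u_t^2\big|\le C|u_t|^3.
\end{equation}
If $X_t=S_t$, this is Taylor's theorem.
Otherwise $|u_t|\ge c$ and it follows from boundedness.

The rounding error $\xi_k=(S_{n+1}-\hat\theta_n)/\eta$ satisfies $|\xi_k|\le1$ and has mean zero given the earlier epochs.
We have $ng\,u_t^+=ng\,u_{n+1}+\sum_{s=n+1}^t(Y_s-p)$ and $Y_s-p+gu_s=\zeta_s+r_s$.
Hence
\begin{equation}\label{eq:identity}
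tg(\tilde\theta_t-\theta)=ng(\hat\theta_n-\theta)+\xi_k+\sum_{s=n+1}^t(\zeta_s+r_s)\qquad(n<t\le2n).
\end{equation}

\paragraph{Step 2. Two contraction inequalities.}
The levels are bounded and $\Theta$ lies in the interior of $\X$.
We can therefore write $f(\theta-X_t)-p=-g_tu_t$ with $g_t\in[c,\bar g]$, which gives $u_t^+=(1-\eta g_t)u_t+\eta\zeta_t$.

Suppose that $\eta\bar g\le1$.
When this recursion is unrolled, the terms $\eta\zeta_s$ receive weights in $[0,1]$ that are nondecreasing in $s$.
Summation by parts gives $|u_t^+|\le(1-c\eta)^{t-n}\varepsilon_k+C\nu_k$.
Since $\varepsilon_{k+1}\le\frac12|u_{2n}^+|+\frac12u_k^*$, there are constants $c_1\in(0,1)$ and $C_1$ such that
\begin{equation}\label{eq:global}
u_k^*\le\varepsilon_k+C_1\nu_k,\qquad\varepsilon_{k+1}\le(1-c_1)\varepsilon_k+C_1\nu_k.
\end{equation}
After enlarging $C_1$, these bounds also hold in the finitely many epochs with $\eta\bar g>1$, because $\nu_k\ge2^{-k/2}$.

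Next, \eqref{eq:taylor}--\eqref{eq:global} give $\varepsilon_{k+1}\le\frac12\varepsilon_k+C\varepsilon_k^2+C\nu_k$.
Enlarging $C_1$ again, we find a constant $\varepsilon_\circ>0$ such that
\begin{equation}\label{eq:local}
\varepsilon_k\le\varepsilon_\circ\quad\Longrightarrow\quad\varepsilon_{k+1}\le\tfrac35\varepsilon_k+C_1\nu_k.
\end{equation}

\paragraph{Step 3. Concentration of the levels.}
Fix $k$, and put $\bar\nu_j=(2/3)^j\max_{i\le k}(3/2)^i\nu_i$.
Then $\bar\nu_0\ge1$, and $\nu_j\le\bar\nu_j$ for $j\le k$.
Let $j_0$ be the first index with $\bar\nu_{j_0}\le\min\{1/2,\,c_1\varepsilon_\circ/(2C_1)\}$.
By \eqref{eq:global}, there is a constant $j_1$ such that $\varepsilon_j\le\varepsilon_\circ$ whenever $j_0+j_1\le j\le k$.

For $j\le j_0+j_1$ we have $\bar\nu_j\ge c$.
So $\varepsilon_j\le C_2\bar\nu_j$ for these $j$, with a constant $C_2\ge15C_1$.
From there on, \eqref{eq:local} propagates the same bound up to $j=k$, because $\frac35C_2+C_1\le\frac23C_2$.
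Thus $\varepsilon_k\le C_2\sum_{i\le k}(2/3)^{k-i}\nu_i$.
Since $2/3<2^{-1/2}$, this and \eqref{eq:global} give
\begin{equation}\label{eq:moments}
\|u_k^*\|_m\le C\sqrt m\,2^{-k/2}\qquad(m\ge1).
\end{equation}

The estimate $\tilde\theta_t$ is a convex combination of levels from its epoch.
Its projection is therefore active only if $u_k^*\ge c$, and so $|\hat\theta_t-\tilde\theta_t|\le C(u_k^*)^3$.
Put $Q_T=\sum_{t=2}^Tu_t^2$.
Summing \eqref{eq:identity} over the epochs with $2^k<T$ gives
\begin{equation}\label{eq:expansion}
Tg(\hat\theta_T-\theta)=\sum_{t\le T}\zeta_t+\sum_k\xi_k+\tfrac12f''(0)Q_T+O\Big(1+\sum_k2^k(u_k^*)^3\Big).
\end{equation}
By \eqref{eq:moments}, the last term is bounded in $L^4$, and
\begin{equation}\label{eq:crude}
\Big\|Tg(\hat\theta_T-\theta)-\sum_{t\le T}\zeta_t\Big\|_4\le C\log(2T).
\end{equation}

\paragraph{Step 4. Proof of (a).}
We first show that $Q_T$ is within $O(\sqrt{\log T})$ in $L^2$ of a number that does not depend on $\theta$.
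Within an epoch, $u_t^+=(1-1/n)u_t+\eta(\zeta_t+r_t)$.
Unroll this recursion, using \eqref{eq:crude} at time $n$ for the starting point and \eqref{eq:moments} for the terms $r_t$.
We obtain
\[
\|u_t-y_t\|_4\le\frac{C\log t}t,\qquad y_t=\sum_{s<t}c_{st}\zeta_s\qquad(t\ge2),
\]
where the $c_{st}$ are deterministic, do not depend on $\theta$, and satisfy $|c_{st}|\le C/t$.
Consequently $\|Q_T-\sum_{t=2}^Ty_t^2\|_2\le C\sum_tt^{-3/2}\log t\le C$.

Write $\sum_{t=2}^Ty_t^2=\sum_{s,s'}w_{ss'}\zeta_s\zeta_{s'}$, where $|w_{ss'}|\le C/\max\{s,s'\}$.
The off-diagonal part is the martingale $2\sum_s\zeta_s\sum_{s'<s}w_{ss'}\zeta_{s'}$.
Its second moment is at most $C\sum_{s\le T}s\cdot s^{-2}\le C\log T$.
The diagonal part equals
\[
q_T+\sum_sw_{ss}(\zeta_s^2-v_s)+\sum_sw_{ss}(v_s-v),\qquad q_T\coloneqq v\sum_sw_{ss}=O(\log T).
\]
The first sum is a martingale bounded in $L^2$.
The second is bounded in $L^2$ because $\|v_s-v\|_2\le Cs^{-1/2}$.
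Hence $\|Q_T-q_T\|_2^2\le C\log T$.

Set $b_T=f''(0)q_T/(2gT)$.
The $\xi_k$ are bounded martingale differences, so \eqref{eq:expansion} gives
\[
\Big\|Tg(\hat\theta_T-b_T-\theta)-\sum_{t\le T}\zeta_t\Big\|_2^2\le C\log T.
\]
Both $\|M(\theta;H_T)-a(0)\sum_t\zeta_t\|_2^2$ and $L(\theta)$ are at most $C(1+\E_\theta Q_T)\le C\log T$.
So the score $\hat\theta_T-b_T$ has $U(\theta)+L(\theta)\le C\log T$, and Lemma~\ref{lem:decomp} proves (a).

\paragraph{Step 5. Proof of (b).}
Put $m=I_*\epsilon^2T/2$.
If $m<1$ the claimed bound exceeds one, so assume that $m\ge1$.
Let
\[
\Sigma=1+\log T+\sum_{k:\,2^k<T}2^k(u_k^*)^2.
\]
The epochs with $2^k\le m$ contribute at most $Cm$ in total.
There are $O(\log(1/\epsilon))$ other epochs, and by \eqref{eq:moments} each contributes at most $Cm$ in $L^m$.
Also $\log T\le\log m+C\log(1/\epsilon)$.
Therefore $\|\Sigma\|_m\le Cm\log(1/\epsilon)$.
By Markov's inequality, $\Sigma\le C\epsilon^2T\log(1/\epsilon)$ with probability at least $1-e^{-m}$.

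On this event, \eqref{eq:expansion} and the bound $|v_t-v|\le C|u_t|$ for $t\ge2$ give
\[
\Big|Tg(\hat\theta_T-\theta)-\sum_{t\le T}\zeta_t\Big|\le C\epsilon^2T\log\frac1\epsilon,\qquad
\sum_{t\le T}v_t\le vT+C\sqrt{T\Sigma}\le vT\Big(1+C\epsilon\log\frac1\epsilon\Big).
\]
Apply \eqref{eq:freedman} with $x=g\epsilon T\{1-C\epsilon\log(1/\epsilon)\}$ and with $\sigma^2$ equal to the last bound.
Since $g^2/v=I_*$, we obtain
$\PP_\theta(|\hat\theta_T-\theta|>\epsilon)\le e^{-m}+2e^{-T\kappa(\epsilon)}\le3e^{-T\kappa(\epsilon)}$
for suitable $C_0$ and $\epsilon_0$. \qed

\begin{thebibliography}{99}
\bibitem{Ayer} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. \emph{Annals of Mathematical Statistics}, 26, 1955.
\bibitem{Biggins} J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Advances in Applied Probability}, 8, 1976.
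\bibitem{BHR} K. A. Brownlee, J. L. Hodges and M. Rosenblatt. The up-and-down method with small samples. \emph{Journal of the American Statistical Association}, 48, 1953.
\bibitem{CY} H.-H. Chang and Z. Ying. Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. \emph{Annals of Statistics}, 37, 2009.
\bibitem{DS} R. Deb and C. Stewart. Optimal adaptive testing: informativeness and incentives. \emph{Theoretical Economics}, 13, 2018.
\bibitem{DM} W. J. Dixon and A. M. Mood. A method for obtaining and analyzing sensitivity data. \emph{Journal of the American Statistical Association}, 43, 1948.
\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
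\bibitem{HK} E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{Journal of Machine Learning Research}, 15, 2014.
\bibitem{HL} J. L. Hodges and E. L. Lehmann. Deficiency. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{HFS} G. Hooker, M. Finkelman and A. Schwartzman. Paradoxical results in multidimensional item response theory. \emph{Psychometrika}, 74, 2009.
\bibitem{KAM} S. Kim, D. Ahn and S. Min. On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862, October 2025.
\bibitem{LR} T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. \emph{Annals of Statistics}, 7, 1979.
\bibitem{Lord} F. M. Lord. A theoretical study of two-stage testing. \emph{Psychometrika}, 36, 1971.
\bibitem{PRCS} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.
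\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.
\bibitem{Wainer} H. Wainer. Some practical considerations when converting a linearly administered test to an adaptive format. \emph{Educational Measurement: Issues and Practice}, 12, 1993.
\bibitem{WFC} S. Wang, G. Fellouris and H.-H. Chang. Sequential design for computerized adaptive testing that allows for response revision. arXiv:1501.01366, 2015.
\end{thebibliography}

\end{document}
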